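# Mirror Descent Is Minimax Optimal for Every Adversarial Linear Contextual Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for adversarial linear contextual bandits (ALCBs) are known to be tight only in the worst case and for a few special action sets. We determine the minimax regret of each individual problem. Fix any context distribution and any class of comparator policies, and let the horizon $n$ exceed a polynomial threshold. The minimax pseudo-regret against adaptive adversaries then equals the usual second-order mirror-descent bound, optimized over the regularizer, up to universal constant factors and an additive $\sqrt n$. This covers every fixed action set. We also show that stochastic instances do not determine this quantity. We construct a fixed action set in $\mathbb R^d$ on which i.i.d. losses cost $\widetilde{\mathcal O}(d^{1/2}\sqrt n)$, while an oblivious adversary forces $\widetilde\Omega(d^{3/5}\sqrt n)$.

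**Keywords:** Adversarial linear contextual bandits, minimax regret, mirror descent, lower bounds, transfer across tasks

## 1 Introduction

In a linear contextual bandit, the learner is shown a set of feature vectors, selects one, and observes its inner product with an unknown loss vector. In an ALCB, the sets are drawn independently from a fixed distribution, and the loss vector may react to the whole past [2]. A degenerate distribution gives the classical adversarial linear bandit.

Li, Xu and Xie [1] study how regret in this model depends on the geometry of the contexts and on what earlier tasks reveal about the best policy. They prove upper bounds for an exponential-weights learner. Behind those bounds lies a more basic question. Given the context distribution, and a class of policies known to contain the comparator, what is the smallest achievable regret?

The answer has been missing even without contexts. The bounds $\widetilde{\mathcal O}(d\sqrt n)$ and $\mathcal O(\sqrt{dn\log|A|})$ hold for every action set $A$ [8], but sharp rates have been found only one family at a time. The standard lower bounds use i.i.d. loss vectors, which leaves open whether changing losses can make an action set substantially harder.

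**Contributions.** We answer both questions.

1. For every context distribution and comparator class, we characterize the minimax regret against adaptive adversaries up to universal constants (Theorem 5.1). Mirror descent with the usual linear loss estimator attains it.
2. We derive an explicit geometric lower bound that applies to every instance (Corollary 5.4).
3. We separate oblivious from i.i.d. losses by a polynomial factor on one fixed action set (Theorem 5.5). The hard sequence consists of stationary tasks that have an optimal action in common.

Throughout, the context distribution is known and the feedback is noisy. We make no claim of computational efficiency.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 describes the learner, Section 5 states the results, and Section 6 concludes. All proofs are in Appendix A.

## 2 Related Work

**Adversarial Linear and Contextual Bandits.** ALCBs were introduced in [2], and [3, 4] remove the need to know the context distribution. Transfer across adversarial tasks is studied in [1, 5]. For fixed action sets, the basic algorithms are due to [6, 7, 8]. Lower bounds are known for particular sets and families, including $\ell_p$ balls [9, 10], products of simplices [11], and worst-case path sets [12]. The dependence on a general action set is listed as open even for stochastic losses [13, 14].

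**Universality and Complexity Measures.** With full information, mirror descent is nearly optimal for every pair of symmetric convex action and loss sets [15, 16]. Theorem 5.1 is a bandit counterpart. With bandit feedback, mirror descent matches information-ratio upper bounds [17]. The decision-estimation coefficient gives upper and lower bounds that differ by a factor involving the logarithm of the number of decisions [18]. In linear problems this factor can be polynomial in $d$.

**Gaussian Width.** Wagenmaker, Katz-Samuels and Jamieson [19] bound stochastic regret by the Gaussian width of the near-optimal actions. Related widths appear in [20, 21]. Our i.i.d. learner follows the scheme of [19]. Theorem 5.5 shows that such width bounds fail for adversarial losses.

**Borrowed Techniques.** Using the value of a game as a potential is standard in full-information learning and in repeated games with incomplete information [22]. Second-order limits of partial-feedback games appear in [23]. Gluing local smoothings by a maximum is Richberg's method [24].

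## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\rm tr}$ for the trace norm, and $\|v\|_H^2=v^THv$. The oscillation of a function is $\operatorname{osc}_KF=\sup_KF-\inf_KF$. The letter $g$ denotes a standard Gaussian vector. The symbols $c,C$ denote positive universal constants that may change between occurrences.

### 3.2 The ALCB Problem

Let $\mathcal D$ be a known distribution on nonempty compact subsets of the unit ball of $\mathbb R^d$. A policy $\pi$ maps such a set to a distribution on it. If $b$ is the action that $\pi$ selects from $\mathcal B\sim\mathcal D$, put
$$m(\pi)=\mathbb E[b],\qquad S(\pi)=\mathbb E[bb^T].$$
The pairs $(m(\pi),S(\pi))$ form a compact convex set, since they form the expectation of a bounded random compact convex set.

The loss set $\Theta$ is compact, convex and symmetric. It contains the unit ball, and $|\langle b,\theta\rangle|\le1$ for every $\theta\in\Theta$ and every available $b$. Let $\|v\|_*=\max_{\theta\in\Theta}\langle v,\theta\rangle\ge\|v\|$, and let $\mathbb B_*$ be the unit ball of this norm. Round $t\le n$ proceeds as follows.

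1. Based on the past, the adversary picks $\theta_t\in\Theta$ and the learner picks a policy $\pi_t$.
2. A fresh set $\mathcal B_t\sim\mathcal D$ arrives, and $\pi_t$ selects $b_t\in\mathcal B_t$.
3. The learner observes $\ell_t=\langle b_t,\theta_t\rangle+\xi_t$, with independent noise $\xi_t\sim\mathcal N(0,1)$.

As in [1], the comparator lies in a prescribed nonempty class $\Pi$, and the supremum is outside the expectation:
$$R_n=\inf_{\rm learner}\ \sup_{\rm adversary}\ \sup_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^n\langle m(\pi_t)-m(\pi),\theta_t\rangle .$$
The class $\Pi$ may contain all policies, or only those left plausible by earlier tasks. The learner may use any policy. Let $K$ be the closed convex hull of $\{m(\pi):\pi\in\Pi\}$.

Restricting the adversary to fixed sequences defines $R_n^{\rm obl}$. Restricting it to i.i.d. draws from an unknown distribution on $\Theta$ defines $R_n^{\rm iid}$. Thus $R_n^{\rm iid}\le R_n^{\rm obl}\le R_n$. The feedback in [1] is noiseless. Our upper bounds cover that case, because the learner can add noise itself.

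**Assumption 3.1 (Coverage and horizon).** Some policy $\pi_0$ has $S(\pi_0)\succeq\lambda I$ with $\lambda>0$, and $n\ge(2/\lambda)^{C_0}$ for a sufficiently large universal constant $C_0$.

Consider a fixed action set spanning $\mathbb R^d$, with all losses in $[-1,1]$ allowed. By the Kiefer–Wolfowitz theorem [27], a change of coordinates gives $\lambda=1/d$. The assumption then says only that $n\ge(2d)^{C_0}$.

### 3.3 The Mirror-Descent Bound

For $x\in\mathbb R^d$ and $H\succ0$, define the local cost
$$J(x,H)=\inf_\pi\Big\{\|m(\pi)-x\|_*+\operatorname{tr}\big(H^{-1}S(\pi)^{-1}\big)\Big\},\tag{1}$$
where the trace is infinite if $S(\pi)$ is singular. The first term pays for playing away from $x$. The second bounds the variance of the linear loss estimator in the local norm. Define
$$\mathcal M_n=\inf_F\Big\{\operatorname{osc}_KF+n\sup_{x\in K}J\big(x,\nabla^2F(x)\big)\Big\},\tag{2}$$
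where $F$ ranges over $C^2$ functions with positive definite Hessian on a neighborhood of $K$.

Set $\gamma=n^{-1/2}$ and $\alpha=\gamma\lambda$. Let $J_\alpha\le J$ be defined by (1) with $S(\pi)+\alpha I$ in place of $S(\pi)$.

## 4 The Glued Mirror-Descent Algorithm

### 4.1 Overall Algorithm Structure

The learner runs mirror descent in its lazy form. Its regularizer $F$ is a maximum of smooth pieces $F_y$ on a convex body $\Omega'$. Each piece comes with a lower bound $H_y(x)$ on its Hessian. Section 4.2 defines these objects.

**Algorithm 1.** For $t=1,\dots,n$:

1. Let $x_t$ minimize $\Phi_t(x)=F(x)+\sum_{s<t}\langle x,\widehat\theta_s\rangle$ over $\Omega'$.
2. By first-order optimality, choose probability weights $w_y$ on the pieces attaining the maximum at $x_t$ such that
$$\Big\langle\sum_yw_y\nabla F_y(x_t)+\sum_{s<t}\widehat\theta_s,\ x-x_t\Big\rangle\ge0\quad\text{for all }x\in\Omega'.$$
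Put $H_t=\sum_yw_yH_y(x_t)$.
3. Let $\pi_t'$ attain $J_\alpha(x_t,H_t)$, and play $\pi_t=(1-\gamma)\pi'_t+\gamma\pi_0$.
4. Set $\widehat\theta_t=S(\pi_t)^{-1}b_t\ell_t$.

### 4.2 The Regularizer

A function in (2) may have a rapidly varying Hessian, so it must be smoothed before use. The permissible amount of smoothing depends on the position in $K$.

Let $\Omega$ be a convex body with $K\subseteq\Omega\subseteq K+\gamma\mathbb B_*$. By [25], it has a self-concordant barrier $\Psi$ with parameter at most $Cd$. Write $\|v\|_y=\|v\|_{\nabla^2\Psi(y)}$. We use two standard properties [25].

- If $y$ is interior and $r=\|x-y\|_y<1$, then $x$ is interior and
$$(1-r)^2\nabla^2\Psi(y)\preceq\nabla^2\Psi(x)\preceq(1-r)^{-2}\nabla^2\Psi(y).\tag{3}$$
- Let $\Omega'$ be $\Omega$ shrunk by the factor $1-n^{-2}$ about the minimizer of $\Psi$. Then $\operatorname{osc}_{\Omega'}\Psi\le Cd\log n$.

Let $\rho\ge\sqrt n$, and let $f$ be convex on $\Omega$ with $\operatorname{osc}_\Omega f\le\rho$. Put $\delta=\rho/(d\log n)$ and $\zeta=1/(64d\log n)$. Let $\sqrt d\,Z$ have independent coordinates with a fixed smooth even density supported in $[-1,1]$. For interior $y$ and $\|x-y\|_y\le3/4$, define
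$$f_y(x)=\mathbb Ef\big(x+\zeta\nabla^2\Psi(y)^{-1/2}Z\big),\qquad H_y(x)=\nabla^2f_y(x)+\delta\nabla^2\Psi(y),$$
$$F_y(x)=f_y(x)+12\delta\Psi(x)-\delta\|x-y\|_y^2 .$$
Choose a finite set $Y$ such that every $x\in\Omega'$ has $\|x-y\|_y\le1/16$ for some $y\in Y$. The regularizer is
$$F(x)=\max\{F_y(x):y\in Y,\ \|x-y\|_y\le1/2\},\qquad x\in\Omega'.\tag{4}$$

We call $f$ a **$\rho$-certificate** on $\Omega$ if
$$J_\alpha\big(x,H_y(x)\big)\le200\rho/n\quad\text{whenever $y$ is interior and }\|x-y\|_y\le1/2.\tag{5}$$

## 5 Theoretical Analysis

### 5.1 The Minimax Regret of Every Instance

**Theorem 5.1 (Universality of mirror descent).** Under Assumption 3.1, for every $\mathcal D$, $\Theta$ and $\Pi$,
$$c\,(\mathcal M_n+\sqrt n)\ \le\ R_n+\sqrt n\ \le\ C\,(\mathcal M_n+\sqrt n).$$
Moreover, Algorithm 1 with a suitable $f$ has regret at most $C(R_n+\sqrt n)$.

The theorem rests on two propositions, both under Assumption 3.1.

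**Proposition 5.2 (A certificate gives a learner).** If $f$ is a $\rho$-certificate, Algorithm 1 has regret at most $C\rho$.

**Proposition 5.3 (A learner gives a certificate).** For $\rho=R_n+\sqrt n$, there is a $\rho$-certificate on $K+\gamma\mathbb B_*$.

Proposition 5.3 is the main step. Its adversary hides a Gaussian vector in the losses and subtracts the learner's current posterior mean. The learner therefore earns nothing from the hidden vector, while a comparator correlated with it does. This forces the value of the game to be curved as a function of the comparator's mean, and the curvature is exactly what (2) requires.

The characterization turns lower bounds into geometric calculations. For $x\in K$, let $|\cdot|_x$ be the gauge of $(K-x)\cap(x-K)$.

**Corollary 5.4 (Geometric lower bound).** If $x\in K$ and a matrix $\Gamma$ satisfies $\mathbb E|\Gamma g|_x\le1/4$, then
$$\mathcal M_n\ge\inf_{\pi:\,S(\pi)\succ0}\Big\{n\|m(\pi)-x\|_*+2\sqrt n\,\big\|S(\pi)^{-1/2}\Gamma\big\|_{\rm tr}\Big\}.$$
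In particular, if $K=-K$ has nonempty interior, then $\mathcal M_n\ge d^{3/2}\sqrt n/(2\,\mathbb E|g|_0)$.

The last bound has order $d\sqrt n$ for the Euclidean ball and $\sqrt{dn}$ for the signed basis vectors. For rank-one $p\times p$ matrices of unit norm, it has order $p^{3/2}\sqrt n$.

### 5.2 Adversarial Versus Stochastic Losses

**Theorem 5.5 (Polynomial separation).** For infinitely many $d$, there is a finite action set $A\subset\mathbb R^d$ with the following property. Let $\mathcal B_t=A$ in every round, let $\Pi$ contain every action, and let $\Theta=\{\theta:\max_{a\in A}|\langle a,\theta\rangle|\le1\}$. Then, for all $n\ge d^4$,
$$R_n^{\rm iid}\le C\,d^{1/2}\sqrt n\,\log^{3/2}n,\qquad R_n^{\rm obl}\ge c\,\frac{d^{3/5}\sqrt n}{\log^{1/10}d}.$$

The adversary plays about $(d/\log d)^{1/5}$ stationary tasks of equal length $T$, and one action is optimal in all of them. Each task nevertheless costs $c\sqrt{dT}$, even if all earlier tasks are revealed. Up to logarithms, this is the cost of learning the task from scratch. A shared optimal action therefore does not by itself permit transfer.

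*Table 1. Summary of the results.*

| Setting | Regret | Qualification |
|---|---|---|
| Any $\mathcal D,\Theta,\Pi$; adaptive losses | $\mathcal M_n$ up to universal constants | Assumption 3.1; additive $\sqrt n$ |
| Set of Theorem 5.5; i.i.d. losses | $\widetilde{\mathcal O}(d^{1/2}\sqrt n)$ | $n\ge d^4$ |
| Same set; oblivious losses | $\widetilde\Omega(d^{3/5}\sqrt n)$ | $n\ge d^4$ |

## 6 Conclusion

Against adaptive adversaries, designing an optimal ALCB learner reduces to the choice of a regularizer in (2). The resulting complexity can be polynomially larger than that of the same action set under stochastic losses.

Several questions remain. Formula (2) is variational, and we give no efficient way to evaluate it. Its lower bound uses an adaptive adversary, so it does not characterize $R_n^{\rm obl}$. Short horizons and unknown context distributions are not covered. We do not claim that the exponent $3/5$ is optimal.

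## Appendix A. Proofs

### A.1 Auxiliary Lemmas

Sections A.1–A.4 use Assumption 3.1. Since $d\le1/\lambda$, choosing $C_0$ large makes any fixed power of $Cd\log(n)/\lambda$ smaller than any fixed positive power of $n$. We use this without further comment. The body $\Omega$ has $\|\cdot\|_*$-diameter at most 4.

**Lemma A.1 (Local cost).** Both $J$ and $J_\alpha$ are finite, jointly convex, continuous, and nonincreasing in $H$. If $\pi'$ attains $J_\alpha(x,H)$, then $\pi=(1-\gamma)\pi'+\gamma\pi_0$ satisfies $S(\pi)\succeq\alpha I$ and
$$\|m(\pi)-x\|_*+\operatorname{tr}\big(H^{-1}S(\pi)^{-1}\big)\le2J_\alpha(x,H)+2\gamma.\tag{6}$$

*Proof.* The map $(H,S)\mapsto H^{-1}\otimes S^{-1}$ is convex [26]. Indeed, along a line it is congruent to $(I+tU)^{-1}\otimes(I+tV)^{-1}$ with $U,V$ symmetric. The second derivative at zero is $2(U^2\otimes I+U\otimes V+I\otimes V^2)\succeq0$.

The quadratic form of this tensor product at $\sum_ie_i\otimes e_i$ is $\operatorname{tr}(H^{-1}S^{-1})$. Partial minimization over the convex set of moment pairs preserves convexity. The policy $\pi_0$ gives finiteness, and hence continuity. Monotonicity is immediate.

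Finally, $S(\pi)\succeq\frac12S(\pi')+\alpha I$ and $\|m(\pi)-m(\pi')\|_*\le2\gamma$. These give the last claim. ∎

**Lemma A.2 (Smoothing and gluing).** Let $\omega=c(d\log n)^{-7}$ with $c$ small enough.

(a) If $\|x-y\|_y\le1/2$ and $\|x'-x\|_y\le\omega$, then
$$\nabla^2F_y(x)\succeq H_y(x),\qquad \tfrac12H_y(x)\preceq H_y(x')\preceq2H_y(x).$$

(b) Every $y$ attaining (4) has $\|x-y\|_y<1/4$. Near each point of $\Omega'$, the function $F$ is a maximum of finitely many smooth convex pieces. Hence $F$ is convex. Also $\operatorname{osc}_{\Omega'}F\le C\rho$.

*Proof.* (a) By (3), $12\nabla^2\Psi(x)-2\nabla^2\Psi(y)\succeq\nabla^2\Psi(y)$. This gives the first claim.

For the second, use coordinates in which $\nabla^2\Psi(y)=I$, and subtract a constant so that $|f|\le\rho$. Moving three derivatives onto the density of $\zeta Z$ bounds each third partial derivative of $f_y$ by $C\rho d^{3/2}\zeta^{-3}$. Therefore
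$$\|\nabla^2f_y(x')-\nabla^2f_y(x)\|\le C\rho d^3\zeta^{-3}\omega\le\delta/2.$$
The claim follows because $H_y(x)\succeq\delta I$.

(b) If $\|x-y\|_y\le1/2$, then $\Omega$ contains the $\|\cdot\|_y$-ball of radius $1/2$ about $x$. Convexity gives
$$0\le f_y(x)-f(x)\le2\zeta\rho=\delta/32.$$
So $F_y-f-12\delta\Psi$ is at most $-\delta/32$ when $\|x-y\|_y\ge1/4$. It is at least $-\delta/256$ for some $y\in Y$. This proves the first claim.

Consequently, near $x$ the maximum in (4) may be taken over the fixed set $\{y\in Y:\|x-y\|_y\le3/8\}$. A locally convex function on a convex set is convex. Finally, $|F-f-12\delta\Psi|\le\delta$ gives the oscillation bound. ∎

### A.2 From a Certificate to a Learner

*Proof of Proposition 5.2.* By (5) and convexity, $J_\alpha(x_t,H_t)\le200\rho/n$. Write $S_t=S(\pi_t)$. Since $\gamma\le\rho/n$, (6) gives
$$\|m(\pi_t)-x_t\|_*+\operatorname{tr}(H_t^{-1}S_t^{-1})\le C\rho/n.\tag{7}$$

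Applying (3) twice shows that $H_t\succeq\frac\delta4\nabla^2\Psi(y)$ for every piece $y$ active at $x_t$. Put $r=\omega\sqrt\delta/2$. Then $\|x-x_t\|_{H_t}\le r$ implies $\|x-x_t\|_y\le\omega$ for all these pieces. For such $x\in\Omega'$, we have $F(x)\ge\sum_yw_yF_y(x)$. Step 2 of the algorithm and Lemma A.2(a) then give $\Phi_t(x)-\Phi_t(x_t)\ge\frac14\|x-x_t\|_{H_t}^2$. By convexity, every $x\in\Omega'$ satisfies
$$\Phi_t(x)-\Phi_t(x_t)\ge\tfrac14\|x-x_t\|_{H_t}\min\{\|x-x_t\|_{H_t},r\}.\tag{8}$$

Define
$$D_t=\sup_{x\in\Omega'}\big\{\langle x_t-x,\widehat\theta_t\rangle-\Phi_t(x)+\Phi_t(x_t)\big\}.$$
Then $\min\Phi_{t+1}-\min\Phi_t=\langle x_t,\widehat\theta_t\rangle-D_t$. Summing over $t$ shows that, for $x^*\in\Omega'$,
$$\sum_t\langle x_t-x^*,\widehat\theta_t\rangle\le\operatorname{osc}_{\Omega'}F+\sum_tD_t.\tag{9}$$

Suppose $|\ell_t|\le n^{1/8}$. By (7) and $S_t\succeq\alpha I$,
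$$\|\widehat\theta_t\|^2_{H_t^{-1}}\le\ell_t^2\operatorname{tr}(H_t^{-1}S_t^{-1})\,\|b_t\|_{S_t^{-1}}^2\le C\rho n^{-1/4}/\lambda\le r^2/16.$$
In this case (8) gives $D_t\le\|\widehat\theta_t\|^2_{H_t^{-1}}$. In the other case $D_t\le4|\ell_t|/\alpha$, and the Gaussian tail bounds the expected contribution by $1/n$.

Given the past and $b_t$, the second moment of $\ell_t$ is at most 2. Hence
$$\mathbb ED_t\le2\,\mathbb E\operatorname{tr}(H_t^{-1}S_t^{-1})+1/n\le C\rho/n.$$

The estimator $\widehat\theta_t$ has conditional mean $\theta_t$. Every point of $K$ is within $\|\cdot\|_*$-distance $4n^{-2}$ of $\Omega'$. Taking expectations in (9) and using (7) completes the proof. ∎

### A.3 From a Learner to a Certificate

Let $\Omega=K+\gamma\mathbb B_*$, $\rho=R_n+\sqrt n$, $B=\lceil n^{3/4}\rceil$ and $N=\lfloor n/B\rfloor$.

A *Bayesian adversary* draws, before play, a point $X\in\Omega$ together with an adaptive rule for the losses. Its value over $jB$ rounds is the infimum over learners of
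$$\mathbb E\sum_{t\le jB}\langle m(\pi_t)-X,\theta_t\rangle.$$
For $0\le j\le N$, let $u_j(x)$ be the supremum of this value over Bayesian adversaries with $\mathbb EX=x$.

Mixing adversaries shows that $u_j$ is concave. Zero losses give $u_j\ge0$, and $u_0=0$. Conditional on its draw, a Bayesian adversary is an ordinary adaptive adversary with a fixed comparator within $\gamma$ of $K$. Padding with zero losses therefore gives $u_j\le\rho$.

Choose $\beta=C\sqrt{d\log n}$ so that $\mathbb P(\|g\|>\beta)\le n^{-10}$ for $g\in\mathbb R^d$. Let $\bar g=g\mathbf 1\{\|g\|\le\beta\}$.

**Lemma A.3 (One block).** Let $\phi\in\frac12\Theta$, and let $M,\Gamma$ be $d\times d$ matrices such that:

- $P=\Gamma^TM$ is symmetric positive semidefinite;
- $\|M\|\le1/(2\beta)$;
- $x+\Gamma z$ is interior to $\Omega$ whenever $\|z\|\le\beta$.

Put
$$G(x)=\inf_\pi\Big\{\langle\phi,m(\pi)-x\rangle+\operatorname{tr}P-B\operatorname{tr}\big(MPM^TS(\pi)\big)\Big\}.$$
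Then, for $j<N$,
$$u_{j+1}(x)\ge\mathbb Eu_j(x+\Gamma\bar g)+BG(x)-1/n.$$

*Proof.* First ignore the constraints on the losses and on the comparator. Draw $g$, and for $t\le B$ play
$$\theta_t=\phi-M(g-\widehat g_t),$$
where $\widehat g_t$ is the mean of $g$ given the observations before round $t$. Up to a known offset, $\ell_t$ equals $-\langle M^Tb_t,g\rangle+\xi_t$. So the posterior is $\mathcal N(\widehat g_t,V_t^{-1})$ with
$$V_t=I+\sum_{s<t}M^Tb_sb_s^TM.$$
The formula for $\widehat g_t$ uses only past actions and observations. In particular, the adversary does not depend on the learner.

The policy $\pi_t$ is conditionally independent of $g$ given the past. Hence
$$\mathbb E\langle m(\pi_t)-x-\Gamma g,\theta_t\rangle=\mathbb E\big[\langle\phi,m(\pi_t)-x\rangle+\operatorname{tr}(PV_t^{-1})\big].$$
Since $P\succeq0$ and $V_t^{-1}\succeq2I-V_t$,
$$\mathbb E\operatorname{tr}(PV_t^{-1})\ge\operatorname{tr}P-\sum_{s\le B}\mathbb E\operatorname{tr}\big(MPM^TS(\pi_s)\big).$$
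Summing over $t\le B$ shows that every learner has expected regret at least $BG(x)$ against $x+\Gamma g$.

Now enforce the constraints. Replace $x+\Gamma g$ by $x+\Gamma\bar g$. As soon as $\|g-\widehat g_t\|>\beta$, play zero for the rest of the block. All losses then lie in $\Theta$.

Because $V_t^{-1}\preceq I$, the two processes agree outside an event of probability at most $(B+1)n^{-10}$. In both, the regret of a single round has $L^2$ norm at most $C$, since $\|\Gamma z\|_*\le4\|z\|/\beta$ and $\|M\|\le1/(2\beta)$. By Cauchy–Schwarz, the expected regret of the block changes by at most $1/(2n)$.

After the block, continue with an adversary whose comparator $X$ has mean $x+\Gamma\bar g$ and whose value is within $1/(2n)$ of $u_j(x+\Gamma\bar g)$. This choice can be made measurably. Since $u_j$ is continuous in the interior, it suffices to mix finitely many adversaries attached to the vertices of a fine triangulation.

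Draw the continuation before play, given $g$. Then $\mathbb EX=x$, and $X$ has conditional mean $x+\Gamma\bar g$ given $g$ and the first block. The first block thus contributes at least $BG(x)-1/(2n)$. Conditional on $g$ and that block, the learner's later behavior is itself a learner. The remaining rounds therefore contribute at least $\mathbb Eu_j(x+\Gamma\bar g)-1/(2n)$. ∎

*Proof of Proposition 5.3.* Let $f=-\frac1N\sum_{j=0}^{N-1}u_j$. This function is convex, with oscillation at most $\rho$. Average Lemma A.3 over $j$, and use $u_N-u_0\le\rho$ and $N\ge n/(2B)$. This gives
$$\mathbb Ef(x+\Gamma\bar g)-f(x)\ge B\big(G(x)-4\rho/n\big).\tag{10}$$

Suppose (5) fails at $(x,y)$, and put $\kappa=200\rho/n$. As $s\to\infty$, the cost $J_\alpha(x,sH_y(x))$ tends to $\min_\pi\|m(\pi)-x\|_*\le\gamma<\kappa$. So some $H\succeq H_y(x)$ has $J_\alpha(x,H)=\kappa$.

Let $(m_*,S_*)$ attain this cost, and set
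$$\bar S=S_*+\alpha I,\qquad e=\|m_*-x\|_*,\qquad\tau=\operatorname{tr}(H^{-1}\bar S^{-1}),\qquad Q=\bar S^{-1}H^{-1}\bar S^{-1}.$$
Then $e+\tau=\kappa$. By first-order optimality, there is $\phi_*\in\Theta$ with $\langle\phi_*,m_*-x\rangle=e$ and
$$\langle\phi_*,m(\pi)-m_*\rangle\ge\operatorname{tr}\big(Q(S(\pi)-S_*)\big)\quad\text{for all }\pi.$$
Since $\operatorname{tr}(QS_*)\le\tau$, every policy satisfies
$$\langle\phi_*,m(\pi)-x\rangle-\operatorname{tr}(QS(\pi))\ge e-\tau.\tag{11}$$

Choose
$$\phi=\frac{\phi_*}{32},\qquad M=\frac{\bar S^{-1/2}}{2\sqrt B},\qquad\Gamma=\frac{\sqrt B}4H^{-1}\bar S^{-1/2}.$$
Then $P=\frac18\bar S^{-1/2}H^{-1}\bar S^{-1/2}\succeq0$, and
$$\operatorname{tr}P=\frac\tau8,\qquad BMPM^T=\frac Q{32},\qquad\operatorname{tr}(\Gamma^TH\Gamma)=\frac{B\tau}{16}.$$
By (11), $G(x)\ge(e+3\tau)/32$.

We check the size conditions. First, $\|M\|\le\lambda^{-1/2}n^{-1/8}\le1/(2\beta)$. Second, $H\succeq\delta\nabla^2\Psi(y)$, so for $\|z\|\le\beta$,
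$$\|\Gamma z\|_y^2\le\beta^2B\kappa/\delta\le C(d\log n)^2n^{-1/4}\le\omega^2.$$
Since $\frac12+\zeta+\omega<1$, inequality (10) holds at every point $x+\zeta\nabla^2\Psi(y)^{-1/2}Z$. The function $G$ is affine and $\mathbb EZ=0$. Averaging over $Z$ therefore gives (10) at $x$ with $f_y$ in place of $f$.

On the other hand, $\mathbb E\bar g=0$ and $\mathbb E\bar g\bar g^T\preceq I$. Taylor's theorem and Lemma A.2(a) give
$$\mathbb Ef_y(x+\Gamma\bar g)-f_y(x)\le\operatorname{tr}(\Gamma^TH\Gamma)=B\tau/16.$$
Combining the two bounds yields $(e+\tau)/32\le4\rho/n$. This says $\kappa\le128\rho/n$, a contradiction. ∎

### A.4 The Characterization

*Proof of Theorem 5.1.* For the upper bound, let $\rho=\mathcal M_n+\sqrt n$, and let $f$ have value at most $\mathcal M_n+1$ in (2). By continuity, on a sufficiently small convex neighborhood $\Omega$ of $K$, the function $f$ is convex, has oscillation at most $\rho$, and satisfies $J(x,\nabla^2f(x))\le\rho/n$.

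The pair $(x,\nabla^2f_y(x))$ is an average of pairs $(x',\nabla^2f(x'))$. By Lemma A.1, $f$ is a $\rho$-certificate. Proposition 5.2 gives $R_n\le C\rho$.

For the lower bound, let $\rho=R_n+\sqrt n$. Take the certificate from Proposition 5.3 and form $F$ by (4). Here $\Omega'\supseteq K+\frac\gamma2\mathbb B_*$.

A convex function is twice differentiable almost everywhere, and its distributional Hessian dominates its pointwise Hessian. At a point of twice differentiability, an active piece touches $F$ from below, so $\nabla^2F(x)\succeq H_y(x)\succ0$. Hence $J_\alpha(x,\nabla^2F(x))\le200\rho/n$ almost everywhere.

Convolve $F$ with a smooth even density supported in $\frac\gamma4\mathbb B_*$. The result $\widetilde F$ is smooth near $K$, has positive definite Hessian, and has oscillation at most $C\rho$. Convexity and monotonicity of $J_\alpha$, followed by (6), give $J(x,\nabla^2\widetilde F(x))\le C\rho/n$ on $K$. Thus $\mathcal M_n\le C\rho$.

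The statement about Algorithm 1 follows from the two propositions. ∎

*Proof of Corollary 5.4.* Take any $F$ in (2), and let $o=\operatorname{osc}_KF$. Put $\varphi(z)=F(x+\Gamma z)$ and $U=\{z:|\Gamma z|_x\le1/2\}$. Markov's inequality gives $\mathbb P(g\in U)\ge1/2$. For $z,z'\in U$, convexity gives $\langle\nabla\varphi(z),z'\rangle\le o$.

Extend $\varphi$ from $U$ by the supremum $\widetilde\varphi$ of its tangent planes at points of $U$. The Laplacian of $\widetilde\varphi$ is a nonnegative measure. Gaussian integration by parts gives
$$\mathbb E\big[\operatorname{tr}\nabla^2\varphi(g)\,\mathbf 1\{g\in U\}\big]\le\mathbb E\langle g,\nabla\widetilde\varphi(g)\rangle\le2o\,\mathbb E|\Gamma g|_x\le o/2.$$
So $\bar H=\mathbb E[\nabla^2F(x+\Gamma g)\mid g\in U]$ satisfies $\operatorname{tr}(\Gamma^T\bar H\Gamma)\le o$. Since $U$ is symmetric, Lemma A.1 bounds $J(x,\bar H)$ by the supremum in (2). The first claim now follows from
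$$\operatorname{tr}(\Gamma^T\bar H\Gamma)+n\operatorname{tr}(\bar H^{-1}S^{-1})\ge2\sqrt n\,\|S^{-1/2}\Gamma\|_{\rm tr}.$$

For the second claim, take $x=0$ and $\Gamma=I/(4\,\mathbb E|g|_0)$. The bound $\operatorname{tr}S\le1$ implies $\operatorname{tr}S^{-1/2}\ge d^{3/2}$. ∎

### A.5 The Separating Action Set

The remaining sections prove Theorem 5.5. Their notation is independent of Sections A.1–A.4, and they use reward vectors $\vartheta=-\theta$.

Let $C_1$ be a large constant and $L$ a sufficiently large integer. Put
$$q=\lceil C_1L^3\log L\rceil,\quad D=Lq,\quad d=2LD,\quad\eta=\frac1{72L},\quad\sigma=q^{-1/2},\quad h_j=\frac12-\frac j{4L}.$$
Then $d$ has order $L^5\log L$, and $\sigma\le1/(144L)$.

A *slate* is a vector in $\{0,1\}^D$ with exactly one 1 in each of $L$ slots of $q$ coordinates. A *node* of depth $j\in\{0,\dots,L\}$ is a sequence $w=(y_1,\dots,y_j)$ of slates. Its ancestors are its prefixes $w_{\le i}$. There are at most $2q^{L^2}\le e^{\eta^2D/4}$ nodes.

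**Lemma A.4 (Labels).** There are labels $z(w)\in\{\pm1\}^D$ with two properties.

1. Distinct nodes have $\langle z(w),z(w')\rangle\le D/2$.
2. For every nonzero $v\in\mathbb R^D$, fewer than $N=\lceil4/\eta^2\rceil$ nodes satisfy $\langle z(w),v\rangle\ge\eta D\|v\|_\infty$.

*Proof.* This is the usual random-coding argument for list decoding. Choose independent signs. By Hoeffding's inequality, property 1 fails with probability at most $e^{\eta^2D/2-D/8}$.

If property 2 fails, some $N$ labels have a sum of $\ell_1$ norm at least $N\eta D$. A union bound over sets of nodes and sign vectors bounds this probability by
$$e^{N\eta^2D/4}\,2^D\,e^{-N\eta^2D/2}\le(2/e)^D.\qquad∎$$

Divide the coordinates of $\mathbb R^d$ into $L$ label blocks and $L$ slate blocks, each of size $D$. For $w$ of depth $j$ and each $i\le j$, let $x_w$ contain $z(w_{\le i})/D$ in label block $i$ and $\sigma y_i/L$ in slate block $i$. Its other entries are zero. Then $\|x_w\|^2\le2L/D$.

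Let $I_0$ contain all coordinates. For $j\ge1$, let $I_j$ consist of the label blocks with index above $j$ and the slate blocks with index above $j+1$. These sets decrease with $j$. Writing $|w|$ for the depth, the action set is
$$A=\big\{x_w+p:\ p=0\ \text{ or }\ p=\pm h_{|w|}e_i\text{ for some }i\in I_{|w|}\big\}.$$
We call $p$ the *probe*. The probes at a non-root node measure every later block except the next slate. A stationary environment can therefore make only a few slates hard, whereas a changing environment can make them hard one after another.

### A.6 The Oblivious Lower Bound

Let $T=\lfloor n/L\rfloor$ and $\epsilon=\frac L4\sqrt{q/T}$. Since $n\ge d^4$, we have $8\epsilon L^2q\le1$ and $\epsilon T\ge1$.

Draw a uniform node $w^*=(y_1^*,\dots,y_L^*)$. For $j=2,\dots,L$, task $j$ lasts $T$ rounds. Its reward vector contains $\frac12z(w^*_{\le j-1})$ in label block $j-1$ and $(\epsilon/\sigma)y_j^*$ in slate block $j$, and is zero elsewhere. The remaining rounds have zero reward.

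In task $j$, call an action *good* if its node is $w^*_{\le j-1}$ or a descendant, and *bad* otherwise.

- A good action earns $\frac12+\frac\epsilon L\langle y_j,y_j^*\rangle$, where $y_j=0$ at depth $j-1$. Its probe contributes nothing.
- A bad action earns at most $\frac14+\epsilon$, by Lemma A.4 and $h_i\le\frac12$.

All rewards lie in $[-1,1]$. The action $x_{w^*}$ is optimal in every task. Good actions have gap at most $\epsilon$, and bad actions have gap at least $1/4$.

Reveal $w^*_{\le j-1}$ at the start of task $j$. The slate $y^*_j$ is still uniform. Modify the learner to play only good actions after $\lceil4\epsilon T\rceil$ bad ones. This at most doubles its regret in the task, since it has by then lost $\epsilon T$.

Fix one slot, and condition on the other slots of $y^*_j$. Let $\mathbb P_u$ be the law of the task when this slot has value $u\in[q]$. Let $\mathbb P_0$ be the law when its reward entries are all zero. The chain rule for Gaussian observations gives
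$$\sum_u\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\le\frac12\Big(T\frac{\epsilon^2}{L^2}+8\epsilon T\frac{\epsilon^2}{\sigma^2}\Big)\le\frac{T\epsilon^2}{L^2}=\frac q{16}.$$

By Pinsker's inequality, the expected fraction of rounds with a good action that is correct in this slot is at most $1/q+1/\sqrt{32}\le1/2$, on average over $u$. Summing over slots, the modified learner loses at least $\epsilon T/2$. The original learner thus loses at least $\epsilon T/4\ge c\sqrt{dT}$.

Summing over the $L-1$ tasks gives
$$R_n^{\rm obl}\ge c\sqrt{Ldn}\ge c\,d^{3/5}\sqrt n/\log^{1/10}d.\qquad∎$$

### A.7 The I.I.D. Upper Bound

For $\vartheta\in\Theta$, let $\Delta(a)=\max_{a'\in A}\langle a'-a,\vartheta\rangle$ and $A_\epsilon=\{a\in A:\Delta(a)\le\epsilon\}$. Put $W^2=Cd\log^3n$.

**Lemma A.5 (Near-optimal actions).** For every $\vartheta\in\Theta$ and $\epsilon\in[n^{-1/2},4]$, there is a distribution on $A$ with mean gap at most $C\epsilon$ and second moment $S\succ0$, and there are finite sets $V_1,V_2,V_3$, such that
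$$A_\epsilon\subseteq V_1+V_2+V_3,\qquad\max_{v\in V_i}\|v\|^2_{S^{-1}}\log(n|V_i|)\le W^2\quad(i=1,2,3).$$

*Proof.* **Step 1: marked nodes and exceptional depths.** Let $\vartheta_j^{\rm lab}$ and $\vartheta_j^{\rm sl}$ be the label and slate blocks of $\vartheta$. Let $t_j=\max_{i\in I_j}|\vartheta_i|$, with $t_L=0$. This sequence is nonincreasing, and $t_0\le2$ because $\pm\frac12e_i\in A$.

Mark the root. Also mark every node $w$ of depth $j\ge1$ with
$$\langle z(w),\vartheta_j^{\rm lab}\rangle\ge\eta D\|\vartheta_j^{\rm lab}\|_\infty>0.$$
By Lemma A.4, at most $CL^3$ nodes are marked.

Call a depth $j\ge2$ *exceptional* if $t_{j-2}\ge\max\{2t_{j-1},8\epsilon\}$. There are at most $\log_2n$ exceptional depths.

Along the path to a node $w$, write $G_j=\Delta(x_{w_{\le j}})$. The probes at depth $j$ give
$$G_j\ge h_jt_j\ge t_j/4.\tag{12}$$
Call step $j\ge1$ *steep* if $G_{j-1}\ge\epsilon$ and $G_j\le(1-\frac1{9L})G_{j-1}$.

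We claim that if step $j$ is steep, then either $w_{\le j}$ is marked, or $j$ is exceptional and step $j-1$ is steep. Indeed,
$$\frac{G_{j-1}}{9L}\le G_{j-1}-G_j=\frac1D\langle z(w_{\le j}),\vartheta_j^{\rm lab}\rangle+\frac\sigma L\langle y_j,\vartheta_j^{\rm sl}\rangle.$$
Suppose the first term is at least $G_{j-1}/(18L)$. Since $\|\vartheta_j^{\rm lab}\|_\infty\le t_{j-1}\le4G_{j-1}$, the node is marked.

Otherwise the second term exceeds $G_{j-1}/(18L)$, so $\|\vartheta_j^{\rm sl}\|_\infty\ge8G_{j-1}$. For $j=1$ this contradicts (12). For $j\ge2$ it gives $t_{j-2}\ge8G_{j-1}$. By (12), $j$ is then exceptional and $G_{j-2}\ge2G_{j-1}$. This proves the claim.

**Step 2: anchors.** Take $a=x_w+p\in A_\epsilon$, and let $k=|w|$. Say that $a$ has *type I* if $G_j\le(9L-j)\epsilon$ for some $j\le k$, and let $j(a)$ be the least such $j$. Otherwise put $j(a)=k$. The *anchor* of $a$ is $v(a)=w_{\le j(a)}$.

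If $j(a)\ge1$, then step $j(a)$ is steep. For type I, this follows by comparing the thresholds at $j(a)-1$ and $j(a)$. Otherwise, $G_k>8L\epsilon$ and $G_k\le\epsilon+h_kt_k$. Then (12) gives
$$G_{k-1}\ge\frac{h_{k-1}}{h_k}(G_k-\epsilon)\ge\Big(1+\frac1{2L}\Big)\Big(1-\frac1{8L}\Big)G_k\ge\Big(1+\frac1{4L}\Big)G_k,$$
so step $k$ is steep.

By Step 1, every anchor is obtained from a marked node by descending through exceptional depths only.

**Step 3: decomposition.** If there are type I actions, let $j_0$ be the least depth of their anchors, and let $v_0$ be such an anchor of depth $j_0$. For $a$ of type I, let $r(a)$ be the restriction of $x_w-x_{v(a)}$ to $I_{j_0}$. For all other $a$, put $r(a)=0$. If there are no type I actions, omit everything involving $j_0$ below.

Put $s(a)=x_w-r(a)$. Then $s(a)$ equals $x_{v(a)}$, possibly plus a scaled slate in block $j_0+1$. Hence it lies in the span $E$ of three things: the vectors $x_v$ of marked nodes, the blocks at exceptional depths, and slate block $j_0+1$. Counting gives
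$$\dim E\le CD\log n,\qquad\log|\{s(a):a\in A_\epsilon\}|\le CL\log^2n.$$

Group $A_\epsilon$ by probe. There are at most $1+2d(L+1)$ groups. Let $\bar a$ be a fixed representative of the group of $a$. Then
$$a=\bar a+\big(s(a)-s(\bar a)\big)+\big(r(a)-r(\bar a)\big).$$
Let $V_1,V_2,V_3$ be the sets of values of these three terms.

**Step 4: the design.** We combine four distributions on $A$. Write $S(\nu)$ for the second moment of $\nu$. The first three are as follows.

- $\nu_0$ is uniform on $\{\pm\frac12e_i:i\le d\}$. Its mean gap is at most 2.
- $\nu_1$ is supported on $V_1$ and satisfies $vv^T\preceq dS(\nu_1)$ for all $v\in V_1$. It exists by the Kiefer–Wolfowitz theorem [27].
- $\nu_3$ is uniform on the actions at $v_0$. Its mean gap is $\Delta(x_{v_0})\le9L\epsilon$. Its second moment dominates $c/d$ times the projector onto $I_{j_0}$.

Put $S_1=\epsilon S(\nu_0)+S(\nu_1)+S(\nu_3)/L\succ0$. Every $v\in V_3$ is supported on $I_{j_0}$ and has $\|v\|^2\le8L/D$. Hence $\|v\|^2_{S_1^{-1}}\le CL^3$.

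Choose a distribution $\mu$ on the differences $u=a-\bar a$ that maximizes $\log\det S_2$, where $S_2=S_1+\mathbb E_\mu uu^T$. First-order optimality gives the first inequality in
$$\max_u\|u\|^2_{S_2^{-1}}\le\mathbb E_\mu\|u\|^2_{S_2^{-1}}\le\dim E+CL^3.$$
For the second, project $S_2^{-1/2}u$ onto $S_2^{-1/2}E$. The projection has mean squared norm at most $\dim E$, because $\mathbb E_\mu uu^T\preceq S_2$. The remainder has squared norm at most $CL^3$, because $u\in E+V_3$. By the triangle inequality, $\|v\|^2_{S_2^{-1}}\le CD\log n$ on $V_2$.

Let $\nu_2$ draw a difference from $\mu$ and play $a$ or $\bar a$ with equal probability. Normalize $\epsilon\nu_0+\nu_1+\nu_2+\nu_3/L$ to a distribution. Its mean gap is at most $C\epsilon$, and its second moment satisfies $S\succeq cS_2$.

The three products in the lemma are at most
$$Cd\cdot\log n,\qquad CD\log n\cdot L\log^2n,\qquad CL^3\cdot L^2\log n.$$
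Each is at most $W^2$. ∎

*Proof of the upper bound in Theorem 5.5.* Let $\vartheta\in\Theta$ be the mean reward vector, with gaps $\Delta$. For any fixed schedule of actions, the observation errors are independent, centered and $C$-subgaussian.

The learner works in phases with $\epsilon=4,2,1,\dots$, starting from $\widehat\vartheta=0$. It maintains $\widehat\vartheta\in\Theta$ such that
$$|\langle a,\widehat\vartheta-\vartheta\rangle|\le\tfrac14(\Delta(a)+\epsilon)\quad\text{for all }a\in A.\tag{13}$$
This holds initially. It implies that the gaps $\widehat\Delta$ of $\widehat\vartheta$ satisfy $|\widehat\Delta-\Delta|\le\Delta/4+\epsilon/2$.

In a phase, the learner does the following for each dyadic $\epsilon'\in[\epsilon,4]$. It takes the distribution given by Lemma A.5 for $(\widehat\vartheta,\epsilon')$. By Carathéodory's theorem, we may assume that this has $Cd^2$ support points with the same first two moments. The learner allocates $CW^2/\epsilon'^2$ pulls accordingly, rounding up, and fits least squares.

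Apply a union bound over $V_1,V_2,V_3$. With probability at least $1-n^{-2}$, every action with $\widehat\Delta(a)\le\epsilon'$ has its reward estimated within $\epsilon'/100$.

The learner then chooses any $\vartheta'\in\Theta$ consistent with all these intervals. On the success event, $\vartheta$ is such a vector, so
$$|\langle a,\vartheta'-\vartheta\rangle|\le\tfrac1{25}(\widehat\Delta(a)+\epsilon)\le\tfrac3{50}(\Delta(a)+\epsilon).$$
This gives (13) for the next phase, with $\widehat\vartheta=\vartheta'$.

Each design has true mean gap at most $C\epsilon'$. A phase therefore costs at most $CW^2/\epsilon+Cd^2\log n$. Once $\epsilon<W/\sqrt n$, the learner plays a $\widehat\vartheta$-optimal action, whose gap is at most $\epsilon$.

The failure events contribute at most $C$ to the expected regret. Summing over phases and using $n\ge d^4$,
$$R_n^{\rm iid}\le CW\sqrt n+Cd^2\log^2n\le C\sqrt{dn}\,\log^{3/2}n.\qquad∎$$
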